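# A Lower Bound Theory of Linear System Methods for Inequality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods that use the matrix of a problem only through matrix-vector products and exact solutions of diagonally modified linear systems. The basic active set, semismooth Newton, interior point and QP-free iterations are of this kind.

For bound constrained convex quadratic programs with $m$ variables and condition number $\kappa$, we prove that no deterministic method of this kind improves on the worst-case linear rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ until the number of systems reaches order $m^{1/3}$. This rate is already attained with one fixed matrix. It is also optimal for randomized methods, provided $m$ is sufficiently large in terms of $\kappa$ and the number of systems. Deterministic identification of the active set needs order $m$ systems in the worst case, for every $\kappa>1$.

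For linear minimax problems with $m$ rows, a deterministic method needs order $m^{1/3}$ weighted least squares systems in the worst case to come within a constant factor of the optimum. The exponent $1/3$ is exact.

**Keywords** nonlinear programming, local convergence, SQP, active set identification, interior point methods, lower bounds.

## 1 Introduction

This paper asks how quickly linear systems alone can solve the Nonlinear Programming (NLP) problem

$$P\begin{cases}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & c_i(x)\le 0,\quad i=1,2,\ldots,m.\end{cases}$$

Chin [7] analyses a filter line search Sequential Quadratic Programming (SQP) method for Problem P without strict complementarity. An iteration of that method solves up to two inequality constrained quadratic programming (QP) subproblems. The analysis passes through the assertion [7, Lemma 4] that their active sets eventually agree with the active set at the solution. From then on, a subproblem would cost only one linear system.

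The assertion is too strong as stated. When $x^2/2+x^3/3$ is minimized over $x\ge0$, the SQP iterates $x_{k+1}=x_k^2/(1+2x_k)$ started from $x_0>0$ never make the constraint active. The active set can be identified by other means, as Facchinei, Fischer and Kanzow [10] show, but in a neighbourhood that depends on the smallest nonzero slack or multiplier.

The SQP iteration itself does not need identification (see Bonnans [5]). Suppose that the constraints are bounds, that $\nabla^2f\succeq\mu I$ with $\mu>0$, and that $\nabla^2 f$ has Lipschitz constant $L$. Then full steps with exact Hessians satisfy

$$\|x_{k+1}-x^\infty\|\le \frac{L}{2\mu}\|x_k-x^\infty\|^2, \tag{1.1}$$

whatever the dimension, the slacks and the multipliers may be [12].

Many methods replace the QP subproblem by a few linear systems. Examples are interior point methods, semismooth Newton methods and the QP-free method of Panier, Tits and Herskovits [17]. It is natural to ask whether any such method can have a guarantee like (1.1).

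We show that it cannot. We allow arbitrary diagonal modifications, arbitrary right-hand sides and unlimited computation between systems. The only restriction is that the matrix is seen through these systems and through products. In this model we prove the following worst-case results.

1. For bound constrained QP with condition number $\kappa$, put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $m\ge128(T+1)^3$, the best relative error that a deterministic method can guarantee with $T$ systems lies between $q^{T+1}/4$ and $q^T$ (Theorem 1).
2. For every $\kappa>1$, a deterministic method needs more than $(m-2)/5$ systems to identify the active set, and $m$ systems suffice (Theorem 2).
3. The bound $q^{T+1}/4$ holds for randomized methods when $m$ is sufficiently large in terms of $\kappa$ and $T$ (Theorem 3).
4. A deterministic method needs order $m^{1/3}$ weighted least squares systems to solve linear minimax problems within a constant factor (Theorem 4). The exponent matches the upper bound of Ene and Vladu [9].

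Earlier lower bounds are of two types. The first type concerns particular families of algorithms. Todd and Ye [20] obtain order $m^{1/3}$ iterations for a class of primal-dual methods. Allamigeon, Gaubert and Vandame [1] treat methods that follow the central path of a self-concordant barrier. Christiano et al. [8] give an example showing that the exponent $1/3$ is tight for their own reweighting scheme.

The second type concerns all algorithms with a given oracle. Such bounds are known for matrix-vector products (Nemirovsky [16]; Simchowitz, El Alaoui and Recht [19]), evaluations of a contraction (Park and Ryu [18]), derivatives of an unknown nonquadratic function (Arjevani, Shamir and Shiff [2]) and minimization over small balls (Carmon et al. [6]). These results do not cover our model. Here the nonlinearity is known in advance, and a single linear system solves any unconstrained quadratic. The number of linear systems is a standard measure of work in upper bounds [9, 13, 14], but we know of no earlier polynomial lower bound for it that allows arbitrary choices of the systems.

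We borrow several tools. Building a chain of hidden vectors in response to the algorithm is the technique of [16], and masking such vectors with a Gaussian matrix follows [19]. Lemma 2 is the barrier argument of Batson, Spielman and Srivastava [3]. The new ingredient is a link in the chain that transmits the nonlinear solution almost without loss and blocks the current linear system exactly.

Section 2 describes the class of methods, and Section 3 contains the results and their proofs.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. The absolute value $|w|$ and the positive part $w_+$ are taken componentwise. The projector onto the coordinates in a set $S$ is $P_S$. Quantities at a solution carry the superscript $\infty$. For random quantities, $X_m=O_P(\beta_m)$ means that $\|X_m\|/\beta_m$ is bounded in probability as $m\to\infty$, and $o_P(1)$ denotes convergence to zero in probability.

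## 2 The Linear System Algorithm

A lower bound for a special case of Problem P applies to every class containing that case. We therefore consider

$$QP\begin{cases}\underset{d\in\mathbb R^m}{\text{minimize}} & g^Td+\frac12d^TWd\\ \text{subject to} & d\ge0,\end{cases}$$

where $W$ is symmetric and positive definite. The constraint gradients are linearly independent, and SQP solves this problem in one iteration. We denote the solution by $d^\infty$ and its multiplier by $\lambda^\infty=Wd^\infty+g$. Errors are measured relative to

$$R=\|(d^\infty,\lambda^\infty)\|,$$

the primal-dual error of the starting point $(0,0)$.

**Definition 2.1** A *Newton system* for QP is an equation

$$(D_1+D_2W)z=v, \tag{2.1}$$

where $D_1$ and $D_2$ are nonnegative diagonal matrices and $D_1+D_2$ is nonsingular. Its *answer* is the pair $(z,Wz)$.

This definition includes the following computations.

- The choice $D_1=I$, $D_2=0$ gives a product with $W$, and hence the objective value and gradient at any point.
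- The choice $D_1=P_S$, $D_2=I-P_S$ solves the equality constrained QP with working set $S$, as in active set and semismooth Newton methods.
- The choice $D_1=\operatorname{diag}(\lambda)$, $D_2=\operatorname{diag}(d)$ gives the systems of primal-dual interior point and QP-free methods.
- The choice $D_2=I$ gives the systems of barrier, penalty and splitting methods.

A correction step that reuses a factorization counts as another system. We also allow $p$ systems to be solved in parallel.

**Linear System Algorithm**

Given $g$ and integers $T,p\ge1$, set $k:=1$.

**Step 1** Using all earlier answers, choose $p$ Newton systems.

**Step 2** Obtain their exact answers.

**Step 3** **If** $k<T$ **Then** set $k:=k+1$ and go to Step 1.

**Step 4** Using all the answers, return a vector $\hat d$.

We call one pass through Steps 1 and 2 a *round*. A method *with $T$ systems* has $T$ rounds and $p=1$. We do not require $\hat d$ to be feasible or to lie in the span of earlier vectors.

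Our second problem is the linear form of the minimax problem of Madsen [15], which is among the options for feasibility restoration cited in [7]:

$$LP:\qquad \underset{d\in\mathbb R^n}{\text{minimize}}\quad\|c+Ad\|_\infty,\qquad A\in\mathbb R^{m\times n}.$$

**Definition 2.2** A *least squares system* for LP is an equation

$$A^TDAz=A^Tv+r,$$

where $D$ is a positive diagonal matrix, $v\in\mathbb R^m$ and $r\in\mathbb R^n$. Its *answer* is $(z,Az,A^Tv,Ar)$.

The algorithm for LP is the same, with least squares systems in Step 1. A step of iteratively reweighted least squares takes one such system. An interior point step for the equivalent linear program takes a bounded number.

## 3 Rates of Convergence

We work under the following assumptions.

**Standard Assumptions**

(**A1**) The eigenvalues of $W$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa>1$. The matrix $A$ has full column rank.

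(**A2**) The method knows the dimensions, $\kappa$, and the vector $g$ or $c$. It learns about $W$ or $A$ only from the answers. The choices of a deterministic method are arbitrary functions of the earlier answers.

(**A3**) The choices of a randomized method are Borel functions of the earlier answers and of a random seed that is independent of the matrix.

**Remark** The interval in (**A1**) is a normalization of any known interval $[\mu,\kappa\mu]$. Multiplying $g$ by a positive number multiplies the solution by that number and does not affect (2.1). Our results for QP therefore hold with the starting point arbitrarily close to the solution.

We put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The first lemma rewrites the problem and gives the upper bound. Its iteration is the modulus method of van Bokhoven [4], a form of Peaceman–Rachford splitting, whose rate is known [11].

**Lemma 1** *The map $W\mapsto C=(I-W)(I+W)^{-1}$ is a bijection from the matrices in* (**A1**) *onto the symmetric matrices with $\|C\|\le q$. Moreover:*

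*(i) Obtaining the answer to a Newton system is equivalent to obtaining $(y,Cy)$, where*

$$(I-\Theta C)y=v \tag{3.1}$$

*for a chosen vector $v$ and a chosen diagonal matrix $\Theta$ with $\|\Theta\|\le1$.*

*(ii) The vector $w^\infty=d^\infty-\lambda^\infty$ is the unique solution of*

$$w=C(|w|-g)-g. \tag{3.2}$$

*It satisfies $d^\infty=w^\infty_+$ and $\|w^\infty\|=R$.*

*(iii) There is a deterministic method with $T$ systems, all with the matrix $I+W$, for which $\|\hat d-d^\infty\|\le q^TR$.*

**Proof** The first statement follows by considering eigenvalues.

For (i), put $y=(I+W)z$, so that $z=(y+Cy)/2$ and $Wz=(y-Cy)/2$. Then (2.1) becomes (3.1), with $\Theta=(D_1+D_2)^{-1}(D_2-D_1)$ and right-hand side $2(D_1+D_2)^{-1}v$.

For (ii), complementarity gives $|w^\infty|=d^\infty+\lambda^\infty$, together with the formulae for $d^\infty$ and $R$. Hence $|w^\infty|-g=(I+W)d^\infty$ and $w^\infty+g=(I-W)d^\infty$, which yields (3.2). The right-hand side of (3.2) is a contraction with constant $q$, so the solution is unique.

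For (iii), apply this contraction $T$ times from $w=0$ and return the positive part.

q.e.d

From now on we use the form (3.1). It has a unique solution because $\|\Theta C\|<1$. We shall repeatedly use the following consequence: *if $y$ solves (3.1) for $C$, and $C'$ is admissible with $C'y=Cy$, then $C'$ gives the same answer.*

The next lemma finds a coordinate subspace that is nearly orthogonal to a given subspace.

**Lemma 2** *Let $P$ be the orthogonal projector onto a subspace of $\mathbb R^\ell$ of dimension $r\ge1$, and let $s\le\ell/2$. There is a set $J$ of $s$ coordinates such that every $x$ supported in $J$ satisfies*

$$\|Px\|^2\le\frac{4(r+s)}{\ell}\|x\|^2.$$

**Proof** Let $z_1^T,\ldots,z_\ell^T$ be the rows of an orthonormal basis matrix of the subspace, so that $\sum_i z_iz_i^T=I$. We build $J$ one index at a time. With $M=\sum_{i\in J}z_iz_i^T$ and $u=4(r+|J|)/\ell$, we maintain

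$$M\prec uI,\qquad \phi:=\operatorname{tr}(uI-M)^{-1}\le\ell/4.$$

Both conditions hold for $J=\emptyset$.

Put $u'=u+4/\ell$, $K=(u'I-M)^{-1}$ and $\beta=\phi-\operatorname{tr}K$. Comparing eigenvalues gives $\beta\ge(4/\ell)\operatorname{tr}K^2>0$. Hence the nonnegative numbers

$$U_i=z_i^TK^2z_i/\beta+z_i^TKz_i$$

have sum less than $\ell/2$. At least $\ell/2$ indices are unused, so one of them has $U_i<1$. For this index $z_i^TKz_i<1$, and therefore $M+z_iz_i^T\prec u'I$. By the Sherman–Morrison formula, the new value of $\phi$ is

$$\operatorname{tr}K+\frac{z_i^TK^2z_i}{1-z_i^TKz_i}\le\operatorname{tr}K+\beta=\phi.$$

After $s$ steps we have $\|Px\|^2=\|\sum_{i\in J}x_iz_i\|^2\le\|M\|\,\|x\|^2$, which gives the result.

q.e.d

The following lemma constructs one link of the chain. The vector $b$ detects $|a|$ almost perfectly, but it does not detect any of the linear images $\Theta_ia$.

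**Lemma 3** *Let $Z\subseteq\mathbb R^\ell$ be a subspace of dimension at most $r$, where $r\ge1$. Let $\Theta_1,\ldots,\Theta_p$ be $\ell\times\ell$ matrices, and suppose that $4(2r+p+2)/\ell\le\varepsilon<1$. Then there are orthonormal vectors $a,b\in Z^\perp$ such that*

$$a^T|a|=0,\qquad b^T|a|\ge\sqrt{1-\varepsilon},\qquad b^T\Theta_ia=0\quad(i=1,\ldots,p).$$

**Proof** Enlarge $Z$ to dimension $r$. Let $P$ be its projector and put $Q=I-P$. Take $J$ from Lemma 2 with $s=r+p+2$. On the unit sphere of the vectors supported in $J$, consider the map

$$a\longmapsto\big(Pa,\ a^T|a|,\ |a|^TQ\Theta_1a,\ \ldots,\ |a|^TQ\Theta_pa\big).$$

It is continuous and odd, and it takes values in a space of dimension $s-1$. By the Borsuk–Ulam theorem it has a zero $a$.

The vector $|a|$ is also supported in $J$, so $\|Q|a|\|^2\ge1-\varepsilon$. Put $b=Q|a|/\|Q|a|\|$. Then $b^T|a|=\|Q|a|\|$ and $b^T\Theta_ia=0$. Finally $b^Ta=0$, because $Qa=a$ and $a^T|a|=0$.

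q.e.d

The next lemma is needed for randomized methods. It shows that a low rank change in the unobserved part of $C$ distorts volume by a factor independent of $m$. Let $\mathcal K$ be the set of symmetric matrices with $\|C\|<q$.

**Lemma 4** *Fix a deterministic Borel method with $p=1$, an integer $0\le k\le T$, and a symmetric matrix $\Delta$ of rank at most $r$. For $C\in\mathcal K$, let $Q(C)$ be the projector onto the orthogonal complement of the first $k$ solutions of (3.1). Put $\Psi(C)=C-Q(C)\Delta Q(C)$. Then every Borel function $\psi\ge0$ that vanishes outside $\mathcal K$ satisfies*

$$\int_{\mathcal K}\psi(\Psi(C))\,dC\le\kappa^{kr/2}\int_{\mathcal K}\psi(C)\,dC.$$

**Proof** Call the set of matrices in $\mathcal K$ that produce given first $j$ answers a *cell* of level $j$. Let $V$ be the span of the corresponding solutions, let $P$ be its projector, and put $Q=I-P$. The cell is the intersection of $\mathcal K$ with an affine space whose directions are the symmetric matrices vanishing on $V$. On the cell, the matrix $PC$ and the next system $(\Theta,v)$ are fixed. Write $y(C)$ for the solution of that system.

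If $y(C)\in V$ for one matrix in the cell, then all matrices in the cell give the same answer, and the cell is unchanged at the next level.

Otherwise define $\Phi(C)=QCy(C)\in V^\perp$. Suppose that $\Phi(C)=\Phi(C')$, and put $x=Cy(C)-C'y(C')$. Then

$$x=Px=PC\big(y(C)-y(C')\big)=PC\Theta x.$$

Hence $x=0$ and $y(C)=y(C')$. The level sets of $\Phi$ are therefore the cells of level $j+1$.

Differentiating in a direction $X$ gives

$$\Phi'(C)X=Q(I-C\Theta)^{-1}Xy.$$

The map $X\mapsto Xy$ is onto $V^\perp$ and is fixed on each level set. By Jacobi's identity for complementary minors, the compression of $(I-C\Theta)^{-1}$ to $V^\perp$ has determinant

$$\frac{\det\big(P(I-C\Theta)|_V\big)}{\det(I-C\Theta)}.$$

Both determinants are positive, and the numerator is constant on the cell. The coarea formula thus expresses an integral over the cell as a mixture of integrals over cells of level $j+1$, with the integrand multiplied by $\det(I-C\Theta)$. The mixing measure does not depend on the integrand.

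After $k$ applications, it suffices to prove the inequality on each cell of level $k$, with both integrands multiplied by a weight $\omega(C)$. This weight is a product of at most $k$ factors $\det(I-C\Theta_j)$.

On such a cell, $\Psi$ is a translation along its affine space by a matrix of rank at most $r$. Suppose that $C$ and $\Psi(C)$ both lie in $\mathcal K$. The matrix

$$(I-C\Theta_j)(I-\Psi(C)\Theta_j)^{-1}$$

has at most $r$ eigenvalues different from one, and its norm is at most $(1+q)/(1-q)=\sqrt\kappa$. Hence $\omega(C)\le\kappa^{kr/2}\omega(\Psi(C))$. Translation invariance of Lebesgue measure completes the proof.

q.e.d

The last lemma supplies the link for LP. It gives a peaked vector and a flat vector with equal weighted norms.

**Lemma 5** *Let $\ell$ be a multiple of four, let $Z\subseteq\mathbb R^\ell$ be a subspace of dimension at most $\ell/4$, and let $D$ be a positive diagonal matrix. There are $\sigma,\tau\in Z^\perp$ with*

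$$\|\sigma\|_\infty\ge\sqrt{\ell/8},\qquad\|\tau\|_\infty\le1,\qquad\sigma^TD\sigma=\tau^TD\tau.$$

**Proof** Let $J$ index the $\ell/2$ smallest diagonal entries of $D$, and let $\delta$ be the largest of these. Let $\tau$ be a vertex of the polytope $Z^\perp\cap[-1,1]^\ell$. At least $3\ell/4$ of its entries are $\pm1$, and at least $\ell/4$ of those lie outside $J$. Thus $\tau^TD\tau\ge\delta\ell/4$.

Let $Q$ be the projector onto the vectors of $Z^\perp$ supported in $J$. Its trace is at least $\ell/4$, so $Q_{ii}\ge1/2$ for some $i\in J$. Take $\sigma$ to be a multiple of $Qe_i$ with $\sigma^TD\sigma=\tau^TD\tau$. Since $\sigma_i^2=Q_{ii}\|\sigma\|^2$, we obtain

$$\delta\ell/4\le\sigma^TD\sigma\le\delta\|\sigma\|^2\le2\delta\sigma_i^2.$$

q.e.d

We can now prove the main results. The first shows that, in sufficiently high dimension, the freedom to change the matrix does not improve the rate in Lemma 1(iii).

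**Theorem 1** *Let the standard assumptions hold, let $g=(e_2-e_1)/\sqrt2$, and suppose that $\varepsilon=64p(T+1)^2/m<1$. For every deterministic method with $T$ rounds of $p$ systems, there is a matrix $W$ such that*

$$\|\hat d-d^\infty\|\ge\tfrac13\big(q\sqrt{1-\varepsilon}\big)^{T+1}R.$$

*In particular, if $m\ge128p(T+1)^3$, then*

$$\|\hat d-d^\infty\|\ge\tfrac14q^{T+1}R. \tag{3.3}$$

**Proof** Put $N=2T+1$. Choose disjoint coordinate blocks $B_0,\ldots,B_N$ of size

$$\ell=\lfloor m/(2T+2)\rfloor\ge m/(4T+4),$$

with $1,2\in B_0$. Set $a_0=-g$ and $b_0=|a_0|$. We shall choose orthonormal vectors $a_k,b_k$ supported in $B_k$, and define

$$C_k=q\sum_{j=1}^k\big(a_jb_{j-1}^T+b_{j-1}a_j^T\big). \tag{3.4}$$

All these vectors are orthonormal, so $\|C_k\|\le q$. Lemma 3 is available in each block with $r=pT+1$, because $2r+p+2\le4p(T+1)$.

In round $k$ the method presents $p$ systems $(\Theta,v)$. Apply Lemma 3 in $B_k$ to the restrictions of these $p$ diagonal matrices. Take $Z$ to be the span of the restrictions of all right-hand sides presented so far, including the current ones. This defines $a_k$ and $b_k$. Answer the round using $C_k$.

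After the method returns $\hat d$, define $a_k,b_k$ for $T<k\le N$ in the same way. For these blocks use zero matrices, and let $Z$ be spanned by the restrictions of $\hat d$ and of all the right-hand sides. The final matrix is $C=C_N$.

We first check that $C$ gives the answers already supplied. A solution from round $k$ satisfies $y=v+\Theta C_ky$. On the blocks after $B_k$ it equals $v$. On $B_k$ it equals $v$ plus a multiple of $\Theta a_k$. Consequently

$$b_j^Ty=0\quad(j\ge k),\qquad a_j^Ty=0\quad(j>k).$$

Thus $Cy=C_ky$. By induction over the rounds, the method applied to $C$ receives the same answers and returns $\hat d$.

We next compute the solution. Put $t_0=1$ and $t_{k+1}=q\,(b_k^T|a_k|)\,t_k$, and let

$$w=\sum_{k=0}^Nt_ka_k.$$

The supports are disjoint, so $|w|=\sum_kt_k|a_k|$. Since $a_k^T|a_k|=0$, we have $C|w|=w-a_0$. Also $Cg=0$. Hence $w$ solves (3.2), and $d^\infty=(w+|w|)/2$.

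For $k>T$ it follows that $a_k^Td^\infty=t_k/2$, whereas $a_k^T\hat d=0$. With $\theta=q\sqrt{1-\varepsilon}$ we have $\theta t_k\le t_{k+1}\le t_k$. Therefore

$$\|\hat d-d^\infty\|^2\ge\frac14\sum_{k=T+1}^{2T+1}t_k^2\ge\frac{\theta^{2T+2}}4\sum_{k=0}^Tt_k^2\ge\frac{\theta^{2T+2}}8R^2. \tag{3.5}$$

This proves the first bound. If $m\ge128p(T+1)^3$, Bernoulli's inequality gives $(1-\varepsilon)^{(T+1)/2}\ge3/4$, and (3.3) follows.

q.e.d

For example, take $\kappa=m^{2/3}$. If $m\ge128p(T+1)^3$, then $\sqrt\kappa\ge5(T+1)$ and $q^{T+1}\ge3/5$. A deterministic method therefore needs

$$T+1>\big(m/(128p)\big)^{1/3}$$

merely to guarantee an error of at most $R/10$.

The second theorem gives the cost of identifying the active set. It is sharp up to a constant factor, since $m$ products reveal all of $W$.

**Theorem 2** *Let the standard assumptions hold, let $g=-e_1$, and suppose that $m\ge5T+2$. For every deterministic method with $T$ systems, there are two matrices $W$ that give the same answers, and an index $i$, such that $d_i^\infty>0$ for one matrix and $\lambda_i^\infty>0$ for the other.*

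**Proof** Let $V$ be the span of the solutions $y$ supplied so far. We maintain a set $S$ containing $1$ and a matrix $C\in\mathcal K$ with the following properties:

(a) $C$ gives all earlier answers and vanishes outside $S\times S$;

(b) the solution $w$ of (3.2) has support exactly $S$;

(c) $u:=|w|-g$ does not belong to $P_SV$.

Initially $S=\{1\}$, $C=0$ and $w=e_1$.

We describe a *move*, which enlarges $S$ and preserves these properties. Choose $h\in V^\perp$ whose support $J$ outside $S$ is nonempty and minimal. This is possible whenever $m-|S|>T$. Put

$$S'=S\cup J,\qquad \Sigma=\operatorname{diag}(\operatorname{sign}w),\qquad x=(I-C\Sigma)^{-1}h.$$

The vector $x$ agrees with $h$ outside $S$. For small $|t|$, the vectors $w_t=w+tx$ and $u_t=|w_t|-g$ satisfy

$$u_t=u+t\Sigma x+|t|\,|P_Jh|,\qquad w_t+g-Cu_t=th. \tag{3.6}$$

Let $n_t$ be the component of $u_t$ orthogonal to $P_{S'}V$. By (c), it is bounded away from zero for small $|t|$. Define

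$$C_t=C+t\,\frac{hn_t^T+n_th^T}{\|n_t\|^2}-t\,(h^Tu_t)\frac{n_tn_t^T}{\|n_t\|^4}.$$

Both $h$ and $n_t$ are supported in $S'$ and orthogonal to $V$. Moreover $C_tu_t=w_t+g$. Hence $(S',C_t)$ has properties (a)–(c) for all small $t\ne0$.

Now let the next system be $(\Theta,v)$, and put

$$Y=(I-\Theta C)V+\mathbb Rv.$$

This subspace is not changed by moves. Make a move. The matrix $I-\Theta C_t$ is invertible and commutes with $P_{S'}$. Answering with $C_t$ therefore preserves (c) exactly when

$$\zeta(t):=(I-\Theta C_t)u_t=u_t-\Theta(w_t+g)\notin P_{S'}Y.$$

If this holds for some sufficiently small $t\ne0$, answer with that $C_t$.

Otherwise call the move *unsuccessful*. By continuity and (3.6), the subspace $P_{S'}Y$ then contains

$$\zeta(t)+\zeta(-t)-2\zeta(0)=2|t|\,|P_Jh|.$$

This vector is nonzero and vanishes on $S$, so $\dim P_{S'}Y>\dim P_SY$. Keep the new pair for some small $t\ne0$ and make another move.

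It remains to count the moves. The number $\rho=\dim P_SV$ never decreases and is at most $T$. Within a round we have $\rho\le\dim P_SY\le\rho+1$. The number of unsuccessful moves in that round is therefore at most one more than the increase in $\rho$. Thus there are at most $3T$ moves in all.

By the minimality of $J$, each move increases

$$|S|-\rho=\dim\{h\in V^\perp:\operatorname{supp}h\subseteq S\}$$

by exactly one. Supplying an answer does not increase this number. Hence $|S|\le4T+1$ throughout, and a further move is always possible.

After the last answer, make one more move. The matrices $C_t$ and $C_{-t}$ give the same answers, and their solutions have opposite nonzero signs on $J$. The result follows from Lemma 1(ii).

q.e.d

The matrices in Theorem 1 depend on the choices made by the method. The next theorem shows that randomizing those choices does not improve the rate.

**Theorem 3** *Let the standard assumptions hold and let $g=(e_2-e_1)/\sqrt2$. For every $\kappa>1$ and $T\ge1$ there is an $m_0$ with the following property. If $m\ge m_0$, then for every randomized method with $T$ systems there is a fixed matrix $W$ for which (3.3) holds with probability at least $9/10$.*

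**Proof** We construct a distribution of matrices that does not depend on the method. Fix an arbitrary sequence of deterministic Borel methods, one for each $m$. We shall show that, with probability tending to one, $C\in\mathcal K$ and (3.3) holds. Since the sequence is arbitrary, the convergence is uniform over methods. The theorem then follows by conditioning on the seed and applying Fubini's theorem.

*The distribution.* Use the blocks and the vectors $a_0,b_0$ of Theorem 1. Fix small constants $\delta,\eta>0$. For $j\ge1$, let the entries of $a_j$ in $B_j$ be independent. Each equals $\pm(\delta\ell)^{-1/2}$ with probability $\delta/2$ for each sign, and zero otherwise. Different blocks are independent. Put

$$b_j=\frac{|a_j|-\mathbb E|a_j|}{\sqrt{1-\delta}}.$$

By Chebyshev's inequality, the Gram matrix of all the $a_j$ and $b_j$ is $I+O_P(m^{-1/2})$. Likewise, for $j\ge1$,

$$a_j^T|a_j|=o_P(1),\qquad b_j^T|a_j|=\sqrt{1-\delta}+o_P(1).$$

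Define $C_k$ by (3.4) with $q'=q-3\eta$ in place of $q$, and set

$$C=C_N+\eta G.$$

Here $G$ is an independent symmetric Gaussian matrix with density proportional to $\exp(-m\|G\|_F^2/4)$. It is classical that $\|G\|\to2$ in probability. Hence $C\in\mathcal K$ with probability tending to one. We disregard events whose probability tends to zero.

*The induction.* Let $P_k$ be the projector onto the span of the first $k$ solutions. Put

$$Q_k=I-P_k,\qquad\Delta_k=C_N-C_k,\qquad\widetilde C_k=C-Q_k\Delta_kQ_k.$$

Let $\xi=(a_1,\ldots,a_N)$, and let $\mathcal H_k=\{b_k,a_{k+1},\ldots,b_{N-1},a_N\}$ list the vectors occurring in $\Delta_k$. We prove two statements for $k=0,\ldots,T$.

$(\mathrm I_k)$ For each $h\in\mathcal H_k$, we have $\|P_kh\|+\|P_kCh\|=O_P(m^{-1/2})$.

$(\mathrm{II}_k)$ Any sequence of events whose probability tends to zero for $(\xi,C_k+\eta G)$ also has probability tending to zero for $(\xi,\widetilde C_k)$.

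Statement $(\mathrm I_0)$ holds because $P_0=0$.

*$(\mathrm I_k)$ implies $(\mathrm{II}_k)$.* Write $\widetilde C_k=C_k+\eta G+X$, where

$$X=P_k\Delta_k+\Delta_kP_k-P_k\Delta_kP_k.$$

By $(\mathrm I_k)$ we have $\|X\|_F=O_P(m^{-1/2})$. In particular, $\widetilde C_k\in\mathcal K$ with probability tending to one.

For $h\in\mathcal H_k$, the vector $C_Nh$ differs by $O_P(m^{-1/2})$ from $q'$ times another member of $\mathcal H_k$. Hence

$$\eta P_kGh=P_kCh-P_kC_Nh=O_P(m^{-1/2}).$$

The trace of $GX$ is a fixed linear combination of terms $(P_kGh)^TP_kh'$ and $(P_kh)^TGP_kh'$, with $h,h'\in\mathcal H_k$. It is therefore $O_P(1/m)$. If $\varphi$ is the density of $\eta G$, then

$$\log\frac{\varphi(C-C_N)}{\varphi(\widetilde C_k-C_k)}=\frac m{4\eta^2}\big(2\eta\operatorname{tr}(GX)+\|X\|_F^2\big)=O_P(1).$$

Let $\mathcal G_L$ be the event that this density ratio is at most $L$ and that $C,\widetilde C_k\in\mathcal K$. Condition on $\xi$ and apply Lemma 4 to $\Delta_k$, whose rank is at most $2N$. For any Borel set $\mathcal E$ this gives

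$$\Pr\big[(\xi,\widetilde C_k)\in\mathcal E,\ \mathcal G_L\big]\le L\kappa^{kN}\Pr\big[(\xi,C_k+\eta G)\in\mathcal E\big].$$

Letting first $m\to\infty$ and then $L\to\infty$ proves $(\mathrm{II}_k)$.

*A consequence of $(\mathrm{II}_k)$.* Let the vector $x$ and the matrix $M$ be Borel functions of $(\widetilde C_k,a_1,\ldots,a_k)$. Then

$$\begin{aligned}h^Tx&=O_P(m^{-1/2})\|x\| &&\text{for } h\in\mathcal H_{k+1}\cup\{a_{k+1}\},\\ h^TMa_{k+1}&=O_P(m^{-1/2})\|M\| &&\text{for } h\in\mathcal H_{k+1}.\end{aligned} \tag{3.7}$$

Statement $(\mathrm{II}_k)$ transfers boundedness in probability, so it suffices to check (3.7) with $C_k+\eta G$ in place of $\widetilde C_k$. In that case $x$ and $M$ are independent of $a_{k+1},\ldots,a_N$. The first expression has conditional mean zero and variance at most $\|x\|^2/\ell$. For the second, condition on everything except the signs of $a_{k+1}$. This fixes $h$, even when $h=b_{k+1}$. The conditional mean is zero and the variance is at most $\|M^Th\|^2/(\delta\ell)$.

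*$(\mathrm I_k)$ and $(\mathrm{II}_k)$ imply $(\mathrm I_{k+1})$.* Write $Q=Q_k$ and $\widetilde C=\widetilde C_k$. The matrices $C$ and $\widetilde C$ give the same first $k$ answers. Thus $Q$, the next system $(\Theta,v)$ and the matrix $K=(I-\Theta\widetilde C)^{-1}$ are functions of $\widetilde C$. Also $\|K\|\le1/(1-q)$.

Let $y$ be the next solution. If $Qy=0$, then $P_{k+1}=P_k$ and there is nothing to prove. Otherwise rescale $y$ and $v$ so that $u=Qy$ is a unit vector. Then $P_{k+1}=P_k+uu^T$ and

$$y=Kv+K\Theta Q\Delta_ku.$$

It follows that $\|QKv\|=O_P(1)$. The direction of $QKv$ is still a function of $\widetilde C$.

Split $\Delta_ku=s+\Delta_{k+1}u$, where $s$ is a linear combination of $a_{k+1}$ and $b_k$ with coefficients $O_P(1)$. Put

$$y_0=Kv+K\Theta Qs,\qquad u_0=Qy_0.$$

By (3.7), each $h\in\mathcal H_{k+1}$ satisfies

$$|h^Tu_0|+|h^T\widetilde Cu_0|+|h^TQs|=O_P(m^{-1/2}). \tag{3.8}$$

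In particular, $\Delta_{k+1}u_0=O_P(m^{-1/2})$.

Put $C'=\widetilde C+Q\Delta_{k+1}Q$. By $(\mathrm I_k)$ we have $C'=C_k+\Delta_{k+1}+\eta G+o_P(1)$. The matrix $C_k+\Delta_{k+1}$ is $C_N$ with one term of (3.4) omitted, so $\|C'\|<q$ with probability tending to one. Subtracting the equations for $y$ and $y_0$ gives

$$(I-\Theta C')(y-y_0)=\Theta Q\Delta_{k+1}u_0.$$

Consequently

$$u=u_0+O_P(m^{-1/2}),\qquad Cu=\widetilde Cu_0+Qs+O_P(m^{-1/2}).$$

Together with (3.8) and $(\mathrm I_k)$, this proves $(\mathrm I_{k+1})$.

*The error.* Put $t_0=1$, $t_1=q'$ and $t_{j+1}=q'\sqrt{1-\delta}\,t_j$ for $j\ge1$. The vector $\bar w=\sum_{j=0}^Nt_ja_j$ satisfies (3.2) for $C_N$ up to $o_P(1)$. Since (3.2) for $C$ is a contraction,

$$\|w^\infty-\bar w\|\le\frac{2\eta(\sqrt{N+1}+1)}{1-q}+o_P(1).$$

The output $\hat d$ is a function of $\widetilde C_T$. We may suppose that $\|\hat d\|\le3\sqrt{N+1}$, since otherwise the next estimate is immediate. By (3.7), $a_j^T\hat d=o_P(1)$ for $j>T$. The calculation (3.5) now gives

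$$\|\hat d-\bar w_+\|\ge\frac1{\sqrt8}\big(q'\sqrt{1-\delta}\big)^{T+1}\|\bar w\|-o_P(1).$$

We have $\|\bar w\|\ge1$ and $1/\sqrt8>1/4$. Choosing $\delta$ and $\eta$ sufficiently small in terms of $\kappa$ and $T$ therefore gives (3.3) with probability tending to one.

q.e.d

Theorems 1 and 3 answer the question raised by (1.1). Consider a method in our model that uses at most $s$ systems per iteration, counting products. Suppose it guarantees an error of at most $\beta_kR$ after $k$ iterations, in a neighbourhood of the solution. If $s$, the neighbourhood radius and $\beta_k$ depend only on $\kappa$, then

$$\beta_k\ge q^{sk+1}/4.$$

Such a guarantee is at best linear. This is consistent with eventual superlinear convergence on each fixed problem, but the onset of that convergence cannot be uniform.

Our final theorem concerns the minimax problem.

**Theorem 4** *Let the standard assumptions hold and let $\alpha\ge1$. Suppose that*

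$$m\ge400\alpha^2(T+1)^3,\qquad 3T+2\le n\le m/2,$$

*and put $c=5\alpha(T+1)e_1$. For every deterministic method with $T$ least squares systems, there is a matrix $A\in\mathbb R^{m\times n}$ such that*

$$\|c+A\hat d\|_\infty>\alpha\min_d\|c+Ad\|_\infty.$$

**Proof** Put $\ell=4\lceil50\alpha^2(T+1)^2\rceil$. Let $B_0=\{1\}$, and choose further disjoint row blocks $B_1,\ldots,B_T$ of size $\ell$. Together they use at most $m/2$ rows. Let $A_0$ contain $m^{-1}I_n$ in $n$ other rows and be zero elsewhere. Set $a_0=b_0=\sigma_0=c$ and $\tau_0=0$.

When the method presents its $k$th system $(D_k,v_k,r_k)$, apply Lemma 5 in $B_k$. Use the restriction of $D_k$ and the span of the restrictions of $v_1,\ldots,v_k$. This gives $\sigma_k$ and $\tau_k$, with $\|\sigma_k\|_\infty\ge5\alpha(T+1)$. Put

$$a_k=\sigma_k+\tau_k,\qquad b_k=\sigma_k-\tau_k.$$

Then $b_k^TD_ka_k=0$.

Choose a unit vector $u_k\in\mathbb R^n$ orthogonal to $u_j$, $z_j$ and $r_j$ for all $j<k$, where $z_j$ is the $j$th solution. Answer using

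$$A_k=A_{k-1}+(a_k-b_{k-1})u_k^T.$$

At the end, choose $u_{T+1}$ in the same way and also orthogonal to $\hat d$. This is possible because $n\ge3T+2$. Set

$$A=A_T-b_Tu_{T+1}^T.$$

All these matrices have full column rank because of the rows in $A_0$.

We check the answers. The matrix $A-A_k$ annihilates $z_k$ and $r_k$, and its transpose annihilates $v_k$. The vector $A_kz_k$ is a multiple of $a_k$ on $B_k$ and vanishes on the later blocks. Since $b_k^TD_ka_k=0$, the transpose also annihilates $D_kA_kz_k$. Hence $A$ gives the same $k$th answer as $A_k$.

For any $d$, put $t_0=1$ and $t_k=u_k^Td$ for $1\le k\le T+1$. On block $B_k$, for $0\le k\le T$, the residual $c+Ad$ is

$$t_ka_k-t_{k+1}b_k=(t_k-t_{k+1})\sigma_k+(t_k+t_{k+1})\tau_k. \tag{3.9}$$

For $d=\sum_{k=1}^{T+1}u_k$, every $t_k$ equals one. The residual is then at most $2$ in modulus on the blocks, and at most $\sqrt{T+1}/m$ on the other rows. Thus the optimal value is at most $2$.

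For $d=\hat d$ we have $t_{T+1}=0$. Let $\mu=\max_k|t_k|\ge1$. Some $k$ satisfies $|t_k-t_{k+1}|\ge\mu/(T+1)$. At a largest entry of $|\sigma_k|$, equation (3.9) gives

$$\|c+A\hat d\|_\infty\ge(5\alpha-2)\mu\ge3\alpha>2\alpha.$$

q.e.d

The exponent in Theorem 4 cannot be increased. For fixed relative accuracy and a given target value, the deterministic method of Ene and Vladu [9] uses $O(m^{1/3})$ weighted least squares solutions over an affine space. It either finds a point whose maximum norm approximately meets the target, or certifies an approximate lower bound. Apply it to the affine space of residuals $c+Ad$, taking $v=-Dc$ and $r=0$ in Definition 2.2. One unweighted solution determines the optimal value within a factor $\sqrt m$, so bisection on the logarithm of the target costs at most a further factor $O(\log\log m)$. For every fixed $\alpha>1$, the deterministic worst-case number of systems is therefore $m^{1/3+o(1)}$.

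## 4 Conclusion

An inequality constrained subproblem cannot be replaced by a bounded number of Newton systems without losing the uniform local convergence of SQP, when those systems are the only access to the Hessian. For bound constrained QP, the best dimension-independent rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per system, with or without randomization. For deterministic methods, the worst-case cost of active set identification is of order $m$, and that of constant factor minimax approximation is $m^{1/3+o(1)}$.

The results have three limitations. First, they do not cover methods that read the entries of the matrix or of its factors. Second, the bounds that are polynomial in $m$ are proved only for deterministic methods, and Theorem 3 gives no explicit $m_0$. Randomization can matter when $n$ is small compared with $m$, since the method of Lee and Sidford [13] uses about $\sqrt n$ systems up to logarithmic factors. Third, we have not determined the best error for QP once the number of systems exceeds order $m^{1/3}$. That question, and a polynomial lower bound for randomized methods, are not settled here.
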